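\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\alg}[1]{\textsf{#1}}

\begin{document}
\title{Restarted Averaged Heavy-Ball Method with Bounded Predetermined Stepsizes Gains a Factor of $\log\log\varkappa$ and No More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Restarted Averaged Heavy-Ball method (\alg{R-AHB}) of Danilova and Malinovsky runs the Heavy-Ball method in stages and starts each stage from the average of the previous one. Its known complexity on $L$-smooth strongly convex functions with condition number $\varkappa$ is $\cO(\varkappa\log(1/\varepsilon))$. We determine how far this bound can be improved when every stage has its own predetermined length, stepsize in $(0,4/L]$, momentum in $[0,1]$, and nondecreasing averaging weights. For large $\varkappa$, small $\varepsilon$, and unrestricted dimension, the best worst-case complexity is $\Theta(\varkappa\log(1/\varepsilon)/\log\log\varkappa)$. With at most $J$ distinct stepsizes, the best possible gain is of order $1+\log\min\{J,\log\varkappa\}$. We prove matching bounds of the same form for smooth convex functions.
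\end{abstract}

\section{Introduction}

The iterates of the Heavy-Ball method (\alg{HB}) \cite{polyak} tend to oscillate, and averaging is a cheap way to suppress this. Danilova and Malinovsky \cite{dm} studied uniform, weighted, and tail averages of \alg{HB}, as well as a restarted version, \alg{R-AHB}. Their complexity bounds are at best those of gradient descent.

There are reasons to hope for more. \alg{R-AHB} allows different parameters in different stages, while the analysis in \cite{dm} keeps them constant. The planar cycles that rule out acceleration of \alg{HB} \cite{gtd} are centered at the minimizer, so averaging removes them. Finally, averaging with restarts does accelerate the continuous-time limit of \alg{HB} with momentum $1$ \cite{wang}.

\paragraph{Contributions.} We find, up to absolute constants, the best complexity of \alg{R-AHB} over all predetermined schedules with stepsizes at most $4/L$, momenta in $[0,1]$, and nondecreasing weights (Table~\ref{tab}). With a single stepsize, the order $\varkappa\log(1/\varepsilon)$ from \cite{dm} cannot be improved by any choice of the other parameters. With many stepsizes it can be improved by a factor of order $\log\log\varkappa$, and by no more. The schedule that attains this bound uses uniform averaging and stepsizes at most $1/L$. It also has no peak effect: no iterate is farther from the solution than the starting point.

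\begin{table}[h]
\centering\small
\caption{Gradient evaluations needed to guarantee $f(\widehat x)-f(x_*)\le\varepsilon$. The new bounds concern the best schedule from Definition~\ref{def:schedule}, for large $\varkappa$ and small $\varepsilon$. Here $Z=LR_0^2/\varepsilon$.}
\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Parameters & Citation & Complexity, $\mu=0$ & Complexity, $\mu>0$\\
\hline\hline
Constant & \cite{dm} & $\cO\big(Z+\frac{Z\sqrt\beta}{1-\beta}\big)$ & $\cO\big(\big(\varkappa+\frac{\varkappa\sqrt\beta}{1-\beta}\big)\log\frac{\mu R_0^2}{\varepsilon}\big)$\\
One stepsize & Cor.~\ref{cor} & $\Theta(Z)$ & $\Theta\big(\varkappa\log\frac{\mu R_0^2}{\varepsilon}\big)$\\
Any number of stepsizes & Cor.~\ref{cor} & $\Theta\big(\frac{Z}{\log\log Z}\big)$ & $\Theta\big(\frac{\varkappa}{\log\log\varkappa}\log\frac{\mu R_0^2}{\varepsilon}\big)$\\
\hline
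\end{tabular}
\end{table}

\subsection{Preliminaries}

We minimize a function $f:\R^d\to\R$ that is $L$-smooth ($\nabla f$ is $L$-Lipschitz) and $\mu$-strongly convex ($f-\frac\mu2\|\cdot\|^2$ is convex), where $\mu\ge0$. We write $x_*$ for a minimizer, $R_0=\|\widehat x_0-x_*\|$ for the initial distance, and $\varkappa=L/\mu$. Norms are Euclidean and logarithms are natural.

\begin{algorithm}[h]
\caption{\alg{R-AHB} with general weights}\label{alg}
\begin{algorithmic}[1]
\Require starting point $\widehat x_0$, stages $(N_t,\alpha_t,\beta_t,w^t)$ for $t=1,\dots,\tau$
\For{$t=1,\dots,\tau$}
\State $x_{-1}=x_0=\widehat x_{t-1}$
\State $x_{k+1}=x_k-\alpha_t\nabla f(x_k)+\beta_t(x_k-x_{k-1})$ for $k=0,\dots,N_t-1$
\State $\widehat x_t=\sum_{k=0}^{N_t}w^t_kx_k$
\EndFor
\Ensure $\widehat x_\tau$
\end{algorithmic}
\end{algorithm}

\begin{definition}[$J$-schedule]\label{def:schedule}
Let $J\in\{1,2,\dots,\infty\}$. A \emph{$J$-schedule} is a finite nonempty list of stages with
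\[
N_t\ge1,\qquad 0<\alpha_t\le 4/L,\qquad \beta_t\in[0,1],\qquad 0\le w^t_0\le\dots\le w^t_{N_t},\qquad \textstyle\sum_kw^t_k=1,
\]
in which the stepsizes take at most $J$ distinct values. Its \emph{cost} is $K=\sum_tN_t$. It may depend on $L,\mu,R_0,\varepsilon$, but not on $f$.
\end{definition}

Uniform weights give Algorithm~4 of \cite{dm}. The definition also covers geometrically increasing weights, tail averages, and restarts from the last iterate. The range of stepsizes contains the whole stability range $\alpha<2(1+\beta)/L$ of \alg{HB} on quadratics. Our bounds involve the function
\[
\Psi_J(z)=1+\log\min\{J,\log z\},\qquad z\ge e.
\]

\subsection{Related work}

\paragraph{Averaging and restarts.} Ghadimi et al.\ \cite{ghadimi} proved the rate $\cO(1/K)$ for averages of \alg{HB}, and \cite{dm} treated the strongly convex case. Wang et al.\ \cite{wang} obtained accelerated rates for restarted averages of the Hamiltonian flow and of its extragradient discretization. \alg{HB} with $\beta=1$ is another discretization of this flow, and Lemma~\ref{lem:stage} adapts their computation of the second derivative of the squared distance.

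\paragraph{Lower bounds for the Heavy-Ball method.} Lessard et al.\ \cite{lessard} found a cycle for Polyak's parameters. Goujaud et al.\ \cite{gtd} excluded acceleration for all constant parameters, and Fotopoulos et al.\ \cite{foto} did so in dimension one. The closest result for varying parameters is due to Ma and Zhang \cite{mazhang}. For smooth convex functions, arbitrary predetermined nonnegative stepsizes, and momenta in $[0,1)$, they prove the bound $\Omega(K^{-(1+\sqrt5)/2}/\log K)$ for the last iterate. These bounds do not cover restarts from averages. Acceleration is possible under bounds on higher derivatives and on the initial error \cite{orvieto}.

We take from \cite{mazhang}, where it is credited to Jung et al., the idea of growing a chain of one-sided Huber functions whose offsets preserve the past trajectory. We add links that increase the kinetic energy exponentially, and an analysis that survives averaging and strong convexity. The gain of energy on rough convex potentials is also the effect behind the cycles of \cite{lessard,gtd,foto}.

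\paragraph{Stepsize schedules.} With unbounded stepsizes, gradient descent has complexity $\cO(\varkappa^{0.787}\log(1/\varepsilon))$ \cite{silver}. Our schedule borrows the recursive pattern of \cite{silver,gsw}, which places a long move between two shorter schedules. Here the long move is a whole stage of short steps.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $\varkappa_0$ with the following property. Let $\mu>0$, $\varkappa\ge\varkappa_0$, and $R_0>0$. For every $J$-schedule of cost $K$ there are an $L$-smooth $\mu$-strongly convex function on $\R^d$, $d\le K+2$, and a starting point with $\|\widehat x_0-x_*\|=R_0$ such that
\begin{equation}\label{eq:lower}
\|\widehat x_\tau-x_*\|\ge R_0\exp\Big(-C-\frac{CK\Psi_J(\varkappa)}{\varkappa}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Any fixed cap $\alpha_t\le A/L$ with $A\ge4$ changes only the constants: apply the theorem with $4L/A$ in place of $L$. Some cap is necessary, because stages with $N_t=1$ can reproduce the schedule of \cite{silver}.
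\end{remark}

The idea is as follows. Suppose that a stage moves $\sigma$ times faster than gradient descent along a constant slope. We show that a suitable function makes it produce an error $e^{c\sigma}$ times larger than its intended displacement. Such errors can be compounded over stages of the same scale, and there are only about $\min\{J,\log\varkappa\}$ scales. So $e^{c\sigma}$ cannot be much larger than this number.

In the rest of this section we rescale so that $L=16$. In particular, $\alpha_t\le1$. We fix
\[
\delta=10^{-6},\qquad \sigma_0=4/\delta,\qquad c_0=1/32000,\qquad \Lambda=\delta/\mu,
\]
and choose $\varkappa_0$ so that $\Lambda\ge2\cdot10^6$. We omit the stage index when possible.

\subsection{Chains}

\begin{definition}[Chain]
A \emph{chain} is a function of $x=(x^1,\dots,x^d)$, $d\ge2$, of the form
\[
f(x)=\frac\mu2\|x\|^2+\sum_{j=1}^{d-1}\phi_j(x^j-\lambda_jx^{j+1})+\sum_{j=1}^d\chi_j(x^j),\qquad \lambda_j\in[1,1.01].
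\]
The \emph{links} $\phi_j$ are $3$-smooth, the \emph{brakes} $\chi_j$ are $1$-smooth, and all of them are convex and vanish on $(-\infty,0]$.
\end{definition}

A chain is $\mu$-strongly convex and has $x_*=0$. It is $16$-smooth since $\mu+3\cdot2.01^2+1\le16$. We always start from $(R_0,0,\dots,0)$. Within a stage, each coordinate $y$ obeys
\begin{equation}\label{eq:scalar}
y_{k+1}=y_k+\beta(y_k-y_{k-1})+\alpha(F_k-\mu y_k),
\end{equation}
where the \emph{force} $F_k$ comes from links and brakes. The link $\phi_j$ exerts the force $-\phi_j'\le0$ on $x^j$ and the force $\lambda_j\phi_j'\ge0$ on $x^{j+1}$.

An \emph{extension} of a chain appends new coordinates, with their links and brakes, and may put a brake on the old last coordinate. It is \emph{silent up to} an iterate if the added terms have zero gradient at that iterate and at all earlier ones, in all stages. These iterates are then unchanged, and their new coordinates are zero. A coordinate is \emph{at a record} if it is at least as large as at all earlier iterates, in all stages.

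For $\gamma>0$, let $H_\gamma$ be the one-sided Huber function: $H_\gamma(0)=0$ and $H_\gamma'(r)=\min\{\gamma,\max\{r,0\}\}$.

\subsection{Amplification Within a Stage}

Under a constant unit gradient, the speed and the displacement after $k$ steps of a stage are
\[
h_k=\alpha(1+\beta+\dots+\beta^{k-1}),\qquad s_k=h_1+\dots+h_k,\qquad h_0=s_0=0.
\]
Let $\bar N=\max\{k\le N:s_k\le\Lambda\}$, and call $S=s_{\bar N}$ the \emph{size} of the stage. The stage is \emph{short} if $\bar N=N$ and \emph{long} otherwise. By \eqref{eq:hs}, a long stage has $\bar N+1>\sqrt\Lambda$ and hence $S\ge0.99\Lambda$.

If $S\ge10^6$, put $m=\lfloor\bar N/100\rfloor$. The \emph{slots} of the stage are the intervals of steps
\[
[a,a+m],\qquad a=\bar N-3m,\ \bar N+3m,\ \bar N+9m,\ \dots,\qquad a+3m\le N.
\]
Stages with $S<10^6$ have no slots. Other short stages have exactly one, and long stages have at least one. From \eqref{eq:hs} we get $\bar N\ge1000$ and
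\begin{equation}\label{eq:slot}
m\ge\bar N/200,\qquad s_m\ge S/40000\ge25,\qquad h_m\ge S/(200\bar N).
\end{equation}
A number $G$ is a \emph{gain} of the slot if
\[
G=1/8,\qquad\text{or}\qquad h_m\ge\sigma_0\ \text{ and }\ G=(\alpha m)^2e^{c_0\alpha m}.
\]

\begin{lemma}\label{lem:launch}
Let $[a,a+m]$ be a slot with gain $G$. Consider a chain whose last coordinate $\eta$ has no brake, and assume the following.
\begin{enumerate}
\item[(i)] The last link exerts a constant force $\gamma$ on $\eta$ throughout the slot, both in this chain and in every extension that is silent up to step $a$.
\item[(ii)] In this chain, $\eta$ is at a record at step $a$, and $\gamma-\mu\eta_k\ge g>0$ throughout the slot.
\end{enumerate}
Then for every $0<\gamma'\le Gg$ there is an extension by at most $m$ coordinates, silent up to step $a$, with these properties. Its last two coordinates $\zeta',\eta'$ are new, have no brakes, and are joined by $H_{\gamma'}(\zeta'-\eta')$. The forces exerted on $\zeta'$ by the preceding link during the slot sum to at least $Ggm$.
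\end{lemma}

The exponential gain comes from a Newton's cradle. Each coordinate hits the next one and stops, and the next one leaves slightly faster.

\subsection{Carrying the Error Across Restarts}

Averaging pulls a coordinate back from the farthest point it has visited, so records need not occur in every stage. To bound this setback, define
\[
\Delta_1=0,\qquad \Delta_{t+1}=\max\{\Delta_t-0.3S_t,\ 0.7S_t\}.
\]
Stage $t$ is \emph{open} if $\Delta_t\le0.9S_t$. Since $\Delta_t\le0.7\Lambda$, all long stages are open.

A \emph{selection} consists of all slots of long stages and any set of slots of open short stages. Number its slots $[a_i,a_i+m_i]$, $i=1,\dots,M$, in order of time. For $0\le i\le M$, \emph{period} $i$ lasts from the beginning of slot $i$ to the end of slot $i+1$. Period $0$ begins at $\widehat x_0$, and period $M$ ends at $\widehat x_\tau$.

Restarts cut a period into pieces. A piece with $k$ steps has \emph{length} $s_k$, computed in its stage. Every piece has at most $\bar N$ steps, so its length is at most $\Lambda$. Let $U_i$ be the total length of the pieces of period $i$. Put $\ell_i=s_{m_i}$, and put $\omega_i=m_i/N$ if slot $i$ is the last slot of a stage with $N$ steps, and $\omega_i=1$ otherwise.

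\begin{lemma}\label{lem:product}
For every selection with gains $G_1,\dots,G_M$ there is a chain with $d\le K+2$ such that
\begin{equation}\label{eq:product}
\|\widehat x_\tau\|\ge\frac{R_0}{5}\exp\Big(-4\mu\sum_{i=0}^MU_i\Big)\prod_{i=1}^M\frac{\omega_iG_i\ell_i}{6U_{i-1}}.
\end{equation}
\end{lemma}

Theorem~\ref{thm:lower} follows by choosing the selection with a pigeonhole argument; see Appendix~\ref{app:thm}.

\section{A Matching Schedule}\label{sec:upper}

In this section all stages have $\beta=1$ and uniform weights. In the definition and the two lemmas we take $L=1$.

\begin{definition}
A schedule is \emph{$T$-good} if, for every convex $1$-smooth $f$ with a minimizer $x_*$ and every starting point $x$, all iterates lie within distance $\|x-x_*\|$ of $x_*$, and the output $y$ satisfies
\begin{equation}\label{eq:good}
\|y-u\|^2+2T\big(f(y)-f(u)\big)\le\|x-u\|^2\qquad\text{for all }u.
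\end{equation}
\end{definition}

Taking $u=x$ gives $f(y)\le f(x)$. Hence a $T_1$-good schedule followed by a $T_2$-good one is $(T_1+T_2)$-good. The \emph{basic stage} $N=\alpha=1$ outputs $x-\frac12\nabla f(x)$ and is $\frac12$-good (Appendix~\ref{app:basic}). Longer stages satisfy a similar inequality with an error term.

\begin{lemma}\label{lem:stage}
Let $f$ be convex and $1$-smooth, $N\ge3$, $\alpha\le1/4$, and $Q=e^{3\alpha N}\|\nabla f(x_0)\|^2$. Then the output $\widehat x$ of the stage satisfies, for all $u$,
\[
\|\widehat x-u\|^2+\frac{\alpha N(N+2)}3\big(f(x_0)-f(u)\big)\le\|x_0-u\|^2+N^2Q.
\]
Moreover, $\|x_k-x_*\|^2\le\|x_0-x_*\|^2+N^2Q$ for all $k\le N$.
\end{lemma}

The error term can be absorbed if such a stage is used rarely enough.

\begin{lemma}\label{lem:recursion}
Let $\sigma\ge1$ and $T\ge24\sigma$ be integers, let $r=\lceil3e^{18\sigma}\rceil$, and let $\mathcal S$ be a $T$-good schedule of cost $K$. Run $r$ copies of $\mathcal S$, then $2T$ basic stages, then one stage with $N=T$ and $\alpha=6\sigma/(T+2)$, and then $r$ more copies of $\mathcal S$. This schedule is $(2r+1+\sigma)T$-good and has cost $2rK+3T$.
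\end{lemma}

One application gains very little, but $e^{\cO(\sigma)}$ nested applications gain a factor of order $\sigma$.

\begin{theorem}\label{thm:upper}
For all $J$ and $z\ge e$ there is a $J$-schedule with uniform weights, $\beta_t=1$, $\alpha_t\le1/L$, and cost at most $250z/\Psi_J(z)$, such that for every convex $L$-smooth $f$ with a minimizer $x_*$,
\[
\|\widehat x_\tau-x_*\|^2+\frac{2z}{L}\big(f(\widehat x_\tau)-f(x_*)\big)\le R_0^2.
\]
All iterates stay within distance $R_0$ of $x_*$.
\end{theorem}

Together, the two theorems determine the complexity.

\begin{corollary}\label{cor}
Let $K_*$ be the least cost of a $J$-schedule that guarantees $f(\widehat x_\tau)-f(x_*)\le\varepsilon$ for all $L$-smooth $\mu$-strongly convex functions, in all dimensions, whenever $\|\widehat x_0-x_*\|\le R_0$. If $\mu>0$ and both $\varkappa$ and $\mu R_0^2/\varepsilon$ exceed an absolute constant, then
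\[
K_*=\Theta\Big(\frac{\varkappa}{\Psi_J(\varkappa)}\log\frac{\mu R_0^2}{\varepsilon}\Big).
\]
If $\mu=0$ and $Z=LR_0^2/\varepsilon$ exceeds an absolute constant, then $K_*=\Theta(Z/\Psi_J(Z))$. All implied constants are absolute.
\end{corollary}

\section{Conclusion}

For predetermined schedules with bounded stepsizes, momenta in $[0,1]$, and nondecreasing weights, the order of complexity in \cite{dm} can be improved by a doubly logarithmic factor and no further. The constants are large, so the improvement is a theoretical one. The lower bound uses a dimension that grows with the cost. It does not address fixed dimension, adaptive or random schedules, or objectives with bounded higher derivatives.

\appendix

\section{Basic Inequalities}\label{app:basic}

The sequence $h_k$ is nondecreasing, $h_k/k$ is nonincreasing, and $(1-\beta)h_k\le\alpha$. By taking averages, $s_k/k$ is nondecreasing and $s_k/(k(k+1))$ is nonincreasing. Thus, for $1\le k\le l$,
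\begin{equation}\label{eq:hs}
\tfrac kl h_l\le h_k\le\alpha k,\qquad \tfrac k2h_k\le s_k\le kh_k,\qquad \big(\tfrac kl\big)^2s_l\le s_k\le\tfrac kl s_l.
\end{equation}
For nondecreasing weights and $m\le N$, Chebyshev's sum inequality gives
\begin{equation}\label{eq:weights}
\sum_{k=0}^Nw_ks_k\ge\frac{s_N}{N+1}\sum_{k=0}^N\frac{k^2}{N^2}\ge\frac{s_N}3,\qquad \sum_{k=N-m}^Nw_k\ge\frac{m+1}{N+1}\ge\frac mN.
\end{equation}

Let $f$ be convex and $1$-smooth, and let $y=x-\frac12\nabla f(x)$. The descent lemma and cocoercivity give
\begin{equation}\label{eq:gd}
f(y)\le f(x)-\tfrac38\|\nabla f(x)\|^2,\qquad \|\nabla f(y)\|\le\|\nabla f(x)\|,\qquad \|x-\nabla f(x)-x_*\|\le\|x-x_*\|.
\end{equation}
By convexity, $\|y-u\|^2\le\|x-u\|^2-(f(x)-f(u))+\frac14\|\nabla f(x)\|^2$. So the basic stage is $\frac12$-good.

\section{Auxiliary Results}

\begin{lemma}\label{lem:linear}
Let $p_k$ solve \eqref{eq:scalar} with zero force and $p_{-1}=p_0=1$, and put $q_k=(p_{k-1}-p_k)/\mu$. The general solution of \eqref{eq:scalar} is
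\[
y_k=p_ky_0+\frac\beta\alpha q_k(y_0-y_{-1})+\sum_{j=0}^{k-1}q_{k-j}F_j.
\]
If $s_k\le\Lambda$, then $(1-\delta)h_k\le q_k\le h_k$ and $1-\mu s_k\le p_k\le1-(1-\delta)\mu s_k$.
\end{lemma}

\begin{proof}
The sequence $q_k$ satisfies the force-free recurrence for $k\ge1$, with $q_0=0$ and $q_1=\alpha$. This gives the formula by linearity. The bounds follow by induction from $q_{k+1}=\beta q_k+\alpha p_k$, $p_k=1-\mu\sum_{j\le k}q_j$, and $\mu\Lambda=\delta$.
\end{proof}

\begin{lemma}\label{lem:period}
Suppose that $y$ is zero up to the beginning of period $i$, obeys \eqref{eq:scalar}, and is averaged at restarts. At any point of the period, $y$ is a linear combination of the earlier forces of the period with nonnegative coefficients. These coefficients sum to $(1-P)/\mu$, where
\[
\max\{1-\mu U_i,\ e^{-2\mu U_i}\}\le P\le1.
\]
If no force acts from the start of some stage of the period onward, the value at that start is carried to later points of the period with a factor of at least $e^{-2\mu U_i}$.
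\end{lemma}

\begin{proof}
Nonnegativity follows from Lemma~\ref{lem:linear}, applied to each piece. Under a constant unit force, $P=1-\mu y$ obeys the force-free recurrence. A force-free solution is multiplied on each piece by some $p_k$ or by a convex combination of the $p_k$. Iterates preceding the period contribute $p_0=1$ to this combination. For a piece of length $s$ the factor lies in $[1-\mu s,1]$, and $1-\mu s\ge e^{-2\mu s}$. Multiplying over the pieces proves both claims.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}

\subsection{One Collision}

Fix a slot with $h_m\ge\sigma_0$ and put $n=\lceil\alpha^{-1/2}\rceil$, so that $1\le\alpha n^2\le4$. Appendix~\ref{app:basic} gives $\alpha m\ge\sigma_0$, $1-\beta\le\alpha/\sigma_0$, and $\delta/\mu\ge s_m\ge m$. Therefore
\begin{equation}\label{eq:small}
m\ge10^6n^2,\qquad 1-\beta\le\delta/n^2,\qquad \alpha\mu\le\delta/n^3.
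\end{equation}

Let $y$ be the last coordinate of a chain minus a nonnegative constant. We call $y$ a \emph{runner} at step $k$ of the slot, with speed $v>0$, if the following hold.
\begin{enumerate}
\item[(R1)] $y_k-y_{k-1}=v$ and $0\le y_k\le3nv$.
\item[(R2)] $y\le y_k+v/4$ at all earlier iterates, in all stages.
\item[(R3)] Take any extension that is silent up to step $k$, and any step $j\ge k$ of the slot such that $y_l\ge y_k$ for all $l\in[k,j]$. Then $y$ obeys \eqref{eq:scalar} at step $j$, with $F_j$ equal to the force of the added terms alone.
\end{enumerate}

\begin{lemma}\label{lem:collision}
Let $y$ be a runner at step $k\le a+m-4n$ with speed $v$. One can attach a new coordinate $z$ by a link that is silent up to step $k$, so that:
\begin{enumerate}
\item[(a)] $z$ is a runner at step $k+4n$ with speed at least $(1+\frac1{200n})v$;
\item[(b)] the forces of this link on $z$ at steps $k,\dots,k+4n$ sum to at least $v/\alpha$.
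\end{enumerate}
Claim (b) remains true if one also attaches a link $H_{\gamma'}(z-\eta')$ with $\gamma'\le\delta v/4$.
\end{lemma}

\begin{proof}
Renumber the steps so that $k=0$. We first prescribe the force as a function of time and then find a convex link that produces it.

\emph{The ideal collision.} For $0\le j\le4n$ put
\[
\pi_j=\min\{j,n,4n-j\},\qquad A_0=\frac v{3n^2},\qquad \xi_j=A_0\sum_{l=0}^{j-1}(j-l)\pi_l,\qquad \rho_j=jv-2\xi_j.
\]
We have $\sum_j\pi_j=3n^2$ and $\pi_j=\pi_{4n-j}$. Hence $\xi_0=\xi_1=0$, the increments of $\xi$ lie in $[0,v]$, and $\xi_{4n}=2nv$. The sequence $\rho$ vanishes at both ends and has second differences $-2A_0\pi_j$. It is therefore concave, and $\rho_j=\rho_{4n-j}$. In particular, $\rho_j\ge\rho_n$ for $n\le j\le3n$. For $0\le j<n$ we have $\rho_{j+1}-\rho_j=v-A_0j(j+1)\ge2v/3$.

Define $\psi=j$ on $[\rho_j-v/4,\rho_j+v/4]$ for $j=0,\dots,n$. Extend it linearly between these intervals and by constants outside them. Then $\psi$ is nondecreasing, $(6/v)$-Lipschitz, and zero on $(-\infty,v/4]$. Moreover,
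\begin{equation}\label{eq:stair}
|r-\rho_j|\le v/4\quad\Longrightarrow\quad\psi(r)=\pi_j\qquad(0\le j\le4n).
\end{equation}

\emph{Motion under the prescribed force.} Let $\lambda=1+\frac1{100n}$ and $A\in[0,2A_0]$. Let $y$ obey \eqref{eq:scalar} with force $-A\pi_j/\alpha$. Let $z$ start at rest at zero and obey \eqref{eq:scalar} with force $\lambda A\pi_j/\alpha$, plus the force of the optional Huber link.

As long as both velocities are at most $3v$ in absolute value, both positions are at most $15nv$ in absolute value. By \eqref{eq:small}, friction, the $\mu$-term, and the Huber link then contribute at most $20\delta v/n^2$ to each second difference. Over $4n$ steps they change a velocity by at most $80\delta v/n$ and a position by at most $200\delta v$. Without these contributions, the velocities are at most $2.02v$ in absolute value. So the assumed bounds hold up to step $4n$ by induction.

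The velocity $y_{4n}-y_{4n-1}$ is continuous in $A$ and lies within $80\delta v/n$ of $v-3n^2A$. We choose $A$ to make it zero, so that $|A/A_0-1|\le80\delta/n$. Then
\[
z_{4n}-z_{4n-1}\ge\lambda\Big(1-\frac{80\delta}n\Big)v-\frac{80\delta v}n\ge\Big(1+\frac1{200n}\Big)v,
\]
and for $0\le j\le4n$,
\begin{equation}\label{eq:track}
|y_j-y_0-jv+\xi_j|\le v/1000,\qquad |z_j-\lambda\xi_j|\le v/1000.
\end{equation}
Since $(\lambda^2-1)\xi_j\le0.041v$, the quantity $r_j=y_j-y_0-\lambda z_j$ satisfies $|r_j-\rho_j|\le v/4$.

\emph{The link.} Add the term $\frac A\alpha\int_0^{r}\psi$, where $r=y-y_0-\lambda z$. It is a valid link, because its offset is nonnegative and $6A/(\alpha v)\le3$. By (R2) it is silent up to step $0$. By \eqref{eq:stair} it produces exactly the prescribed forces. Also, $jv-\xi_j\ge v$ for $j\ge1$, so \eqref{eq:track} gives $y_j\ge y_0$ and (R3) applies. The motion above is therefore the true motion. Claim (b) follows from $3n^2\lambda A\ge v$.

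For (a), conditions (R1) and (R2) for $z$ follow from \eqref{eq:track}. For (R3), suppose that $z$ stays at or above $z_{4n}$. At step $4n$, the coordinate $y$ is at rest and $y_{4n}\ge y_0+nv$. By induction on $j\ge4n$,
\[
y_j=p_{j-4n}\,y_{4n}\in[(1-\delta)y_{4n},\,y_{4n}]\subset[y_0,\,y_{4n}],\qquad r_j\le r_{4n}\le v/4.
\]
Indeed, the first relation keeps (R3) for $y$ applicable, and the second makes the force of the new link zero. Thus this link no longer acts on $z$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:launch}}

Since $\eta$ starts at zero and is at a record at step $a$, we have $\eta_a\ge0$ and $\eta_a\ge\eta_{a-1}$.

\emph{Gain $1/8$.} Add $H_{g/4}(\eta-\zeta'-\eta_a)+H_{\gamma'}(\zeta'-\eta')$. This extension is silent up to step $a$. By (i), the quantity $r=\eta-\zeta'-\eta_a$ obeys \eqref{eq:scalar} in the slot with force at least $\gamma-\mu\eta_a-2\cdot g/4\ge g/2$. It starts at $r_a=0$ with nonnegative velocity. For $m/2\le j\le m$ we have $s_j\ge s_m/4\ge1$, so Lemma~\ref{lem:linear} gives $r_{a+j}\ge(1-\delta)s_jg/2\ge g/4$. Hence the first added link exerts the force $g/4$ on $\zeta'$ during at least $m/2$ steps.

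\emph{Exponential gain.} Put $k=a+\lceil m/2\rceil$, $b=\eta_{k-1}$, and $u=\gamma-\mu b\ge g$. By (ii), $\eta$ increases from step $a$ on. So $\gamma-\mu\eta_j\ge u$ for $a\le j<k$, and
\[
v:=\eta_k-b\ge u\,h_{\lceil m/2\rceil}\ge u.
\]
Add the brake $H_u(\eta-b)$, which is silent up to step $k-1$. Whenever $y=\eta-b$ is at least $v$, the last link, the brake, and the $\mu$-term together contribute $\gamma-u-\mu\eta=-\mu y$. Hence $y$ is a runner at step $k$ with speed $v\ge g$.

Apply Lemma~\ref{lem:collision} successively $\nu=\lfloor\lfloor m/2\rfloor/(4n)\rfloor$ times. Call the last new coordinate $\zeta'$ and attach $H_{\gamma'}(\zeta'-\eta')$. By \eqref{eq:small}, $\nu-1\ge m/(10n)$. The speed $v_*$ entering the last collision therefore satisfies
\[
v_*\ge g\exp\Big(\frac{m}{4000n^2}\Big)\ge ge^{2c_0\alpha m}\ge\alpha m\,Gg,
\]
where we used $e^{c_0x}\ge x^3$ for $x\ge\sigma_0$. Thus $\gamma'\le Gg\le v_*/\sigma_0=\delta v_*/4$. By Lemma~\ref{lem:collision}(b), the forces on $\zeta'$ sum to at least $v_*/\alpha\ge Ggm$.\qed

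\subsection{Proof of Lemma~\ref{lem:product}}

Define recursively
\[
D_0=R_0e^{-2\mu U_0},\qquad \gamma_i=\frac{D_i}{3U_i},\qquad g_{i+1}=\gamma_ie^{-2\mu U_i},\qquad D_i=\tfrac12\omega_iG_ig_i\ell_ie^{-2\mu U_i}\quad(i\ge1).
\]
For $i\ge1$ we have $U_i\ge\ell_i$, and hence $\gamma_i\le G_ig_i$. Start with $f_0=\frac\mu2\|x\|^2+H_{\gamma_0}(x^1-x^2)$. We obtain $f_i$ from $f_{i-1}$ by Lemma~\ref{lem:launch}, applied in slot $i$ with $(\gamma,g,\gamma')=(\gamma_{i-1},g_i,\gamma_i)$. Suppose that $f_i$ has been built, and let $\zeta,\eta$ be its last two coordinates. We bound $\zeta-\eta$ from below and, if $i<M$, check the hypotheses for slot $i+1$.

\emph{Step 1: the last link exerts a constant force.} Consider $f_i$ or, if $i<M$, any extension that is silent up to the beginning of slot $i+1$. Added terms exert only nonpositive forces on $\eta$. So $r=\zeta-\eta$ obeys \eqref{eq:scalar} with force at least $\Phi-2\gamma_i$, where $\Phi\ge0$ is the force on $\zeta$ from the preceding link ($\Phi=0$ if $i=0$). This holds however the earlier coordinates move.

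Let $i\ge1$. Then $r=0$ up to step $a_i$, and the values of $\Phi$ in slot $i$ sum to at least $G_ig_im_i$. At steps $k\ge a_i+2m_i$ of the first piece of the period, their contribution to $r$ is at least
\[
(1-\delta)h_{m_i}G_ig_im_i\ge\tfrac12G_ig_i\ell_i.
\]
If the period contains a restart, these steps have total weight at least $\omega_i$ by \eqref{eq:weights}. By Lemma~\ref{lem:period}, the contribution of $\Phi$ thus stays at least $D_i$ until the period ends. For $i=0$, the initial value $R_0$ likewise contributes at least $D_0$. The force $-2\gamma_i$ subtracts at most $2\gamma_iU_i$. Hence
\begin{equation}\label{eq:lit}
\zeta-\eta\ge D_i/3
\end{equation}
from step $a_i+2m_i$ (from the start if $i=0$) to the end of period $i$.

If $i<M$, then $U_i\ge\ell_{i+1}\ge1$, so $D_i/3\ge\gamma_i$. The force on $\eta$ from the last link then equals $\gamma_i$ over this whole interval, which proves (i).

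\emph{Step 2: the next slot begins at a record.} Let $i<M$ and consider $f_i$ itself. The force on $\eta$ always lies in $[0,\gamma_i]$. By Lemma~\ref{lem:period}, $\eta\ge0$ and $\gamma_i-\mu\eta\ge g_{i+1}$ throughout the period. It remains to prove the record property in (ii).

Suppose first that slots $i$ and $i+1$ lie in the same stage, and write $a=a_i$, $m=m_i$. Up to step $a+2m$ we have $\eta\le\gamma_is_{2m}$, whereas
\[
\eta_{a+6m}\ge(1-\delta)\gamma_is_{4m}>\gamma_is_{2m}.
\]
From step $a+2m$ on, the net force $\gamma_i-\mu\eta$ is positive, so a nonnegative velocity stays nonnegative. The maximum of $\eta$ on $[a+2m,a+6m]$ is therefore attained at an endpoint. So $a_{i+1}=a+6m$ is a record.

Otherwise, let $\theta=-\mu^{-1}\log(1-\mu\eta/\gamma_i)$, which is increasing in $\eta$. The \emph{lag} is the largest value of $\theta$ so far minus its current value. We claim that the lag is at most $\Delta_t$ at the start of each stage $t$ that begins in the period.

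For $i=0$ the initial lag is zero. For $i\ge1$, let $t$ be the stage of slot $i$. Fewer than $9m_i$ of its steps follow $a_i$, so $0\le\theta\le1.01s_{9m_i}\le0.1S_t$ up to the restart. The lag is then at most $\Delta_{t+1}$.

In each later stage, $\eta$ starts at rest under the constant force $\gamma_i$, so $\theta_k=\theta_0-\mu^{-1}\log p_k$. The stages strictly between the two slots are short. By Lemma~\ref{lem:linear} and \eqref{eq:weights}, $\theta$ rises by at most $1.01S_t$ inside such a stage, and the restart value exceeds $\theta_0$ by at least $0.33S_t$. The new lag is at most $\max\{\Delta_t,1.01S_t\}-0.33S_t\le\Delta_{t+1}$. This proves the claim.

Slot $i+1$ is the first slot of an open stage $t$, and $a_{i+1}\ge0.97\bar N$. In this stage $\theta$ increases, and by step $a_{i+1}$ it has risen by at least $0.99\cdot0.97^2S_t>0.9S_t\ge\Delta_t$. This proves (ii).

\emph{Step 3: the output.} For $f_M$, inequality \eqref{eq:lit} gives $\|\widehat x_\tau\|\ge D_M/(3\sqrt2)\ge D_M/5$. Unrolling the definition of $D_M$ yields \eqref{eq:product}. The dimension is at most $2+\sum_im_i\le K+2$.\qed

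\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:thm}

Let $\sigma\ge\sigma_0$ be a parameter, fixed at the end, and put $J'=\min\{J,1+\log_2\Lambda\}$. Below, $c_1,c_2,c_3,c\in(0,1)$ and $C_1$ are absolute constants, independent of $\sigma$.

\emph{Blocks.} Split each maximal run of short stages greedily into \emph{epochs} of total size in $[8\Lambda,9\Lambda]$ and a remainder of total size less than $8\Lambda$. A \emph{block} is an epoch or a slot of a long stage. Let $B$ be the number of blocks.

There are at most $B+1$ remainders. A short stage meets at most two periods, and a long stage with $\nu$ slots contributes $\nu+1$ pieces. So every selection satisfies
\begin{equation}\label{eq:total}
\sum_iU_i\le36\Lambda(B+1).
\end{equation}
Call a block \emph{cheap} if it has at most $\Lambda/(10^5\sigma)$ steps, where a slot has $m$ steps. At most $10^5\sigma K/\Lambda$ blocks are not cheap. We bound the product in \eqref{eq:product} block by block, using $1/x\ge e^{-x}$.

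\emph{Slots of long stages.} A long stage with $\nu$ slots has $N<\bar N+6m\nu\le206m\nu$. The product of its factors $\omega_i$ is thus at least $206^{-\nu}$, and we charge $1/206$ to each slot. By \eqref{eq:slot}, $\ell_i\ge0.99\Lambda/40000$. So slot $i$ contributes at least $c_1G_ie^{-U_{i-1}/\Lambda}$. If the slot is cheap, then $\alpha m\ge h_m\ge s_m/m\ge\sigma$, and we use the exponential gain, which is at least $e^{c_0\sigma}$. Otherwise we use the gain $1/8$.

\emph{Epochs.} We select no slots in remainders or in epochs that are not cheap. Consider a cheap epoch. An open stage has $\Delta_{t+1}\le\Delta_t+0.7S_t$, and any other stage has $\Delta_{t+1}\le\Delta_t-0.2S_t$. If $W$ is the total size of the open stages of the epoch, summation gives
\[
0\le0.7\Lambda+0.7W-0.2(8\Lambda-W),\qquad\text{that is,}\qquad W\ge\Lambda.
\]
The stages with $S<200\sigma N$ have total size at most $\Lambda/2$. Hence the open stages with $S\ge200\sigma N$ have total size at least $\Lambda/2$. Each of them has a slot, with $\alpha m\ge h_m\ge\sigma$ by \eqref{eq:slot}. Each also has $\alpha S\ge\alpha N\ge1$, so $\alpha\in[1/\Lambda,1]$.

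Their stepsizes lie in at most $J'$ dyadic intervals. One such interval $(\bar\alpha/2,\bar\alpha]$ carries total size at least $\Lambda/(2J')$. Since $\sum_{j\ge0}2^{-j-1}=1$, there is $j\ge0$ such that those of its stages with $\bar\alpha S\in[2^j,2^{j+1})$ have total size at least $2^{-j}\Lambda/(4J')$. Select the slots of these stages, with exponential gains, and let $\nu$ be their number.

Their sizes differ by a factor of at most two, so each has $S\ge2^{-j}\Lambda/(8J'\nu)$. Also, $2^j\le2\alpha S\le2(\alpha N)^2\le8\cdot10^4(\alpha m)^2$. Together with \eqref{eq:slot}, this gives
\[
\frac{\omega_iG_i\ell_i}6\ge\frac{c_2e^{c_0\sigma}}{J'}\cdot\frac\Lambda\nu
\]
for each selected slot. Let $U$ be the length of the period that ends with the first of these slots. The other $\nu-1$ periods lie inside the epoch and have total length at most $18\Lambda$. We use $1/U\ge\Lambda^{-1}e^{-U/\Lambda}$ for the first period and $1/U_{i-1}\ge(\nu/\Lambda)e^{-\nu U_{i-1}/\Lambda}$ for the others. The epoch then contributes at least
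\[
\frac{e^{-18\nu}}\nu\Big(\frac{c_2e^{c_0\sigma}}{J'}\Big)^\nu e^{-U/\Lambda}\ge\Big(\frac{c_3e^{c_0\sigma}}{J'}\Big)^\nu e^{-U/\Lambda}.
\]

\emph{Conclusion.} Put $c=\min\{c_1,c_3\}$ and $\Gamma=ce^{c_0\sigma}/J'$, and let $B'$ be the number of cheap blocks. If $\Gamma\ge1$, then \eqref{eq:product}, \eqref{eq:total}, and the bounds above give
\[
\|\widehat x_\tau\|\ge R_0\,e^{-C_1(B+1)}\,\Gamma^{B'}.
\]
Choose $\sigma=\sigma_0+c_0^{-1}(C_1+\log(J'/c))$. Then $\Gamma\ge e^{C_1}$, so
\[
\|\widehat x_\tau\|\ge R_0e^{-C_1(1+B-B')}\ge R_0\exp\big(-C_1-10^5C_1\sigma K/\Lambda\big).
\]
Since $\sigma=\cO(\Psi_J(\varkappa))$ and $\Lambda=\delta\varkappa/16$, this is \eqref{eq:lower}.\qed

\section{Missing Proofs from Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:stage}}

Let $v_k=x_k-x_{k-1}$ and $g=\nabla f(x_0)$. Since $v_k=v_{k+1}+\alpha\nabla f(x_k)$, smoothness gives
\[
\|v_{k+1}\|^2-\|v_k\|^2\le-2\alpha\langle\nabla f(x_k),v_{k+1}\rangle\le2\alpha\big(f(x_k)-f(x_{k+1})\big)+\alpha\|v_{k+1}\|^2.
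\]
By convexity,
\[
2\alpha\big(f(x_0)-f(x_k)\big)\le2\alpha\|g\|\sum_{j=1}^k\|v_j\|\le\alpha\sum_{j=1}^k\big(\|v_j\|^2+\|g\|^2\big).
\]
Put $Q_k=\|g\|^2+2\alpha\sum_{j=1}^k(2\|v_j\|^2+\|g\|^2)$. Summing the first inequality and inserting the second gives $2\|v_k\|^2+\|g\|^2\le Q_k$. Hence $Q_k-Q_{k-1}\le2\alpha Q_k$, and $Q_k\le(1-2\alpha)^{-k}\|g\|^2\le Q$. So both $\|v_k\|^2$ and $2\alpha(f(x_0)-f(x_k))$ are at most $Q/2$.

For $b_k=\|x_k-u\|^2$ and $0\le k<N$, convexity now gives
\[
b_{k+1}-2b_k+b_{k-1}=\|v_{k+1}\|^2+\|v_k\|^2-2\alpha\langle\nabla f(x_k),x_k-u\rangle\le\tfrac32Q-2\alpha\big(f(x_0)-f(u)\big).
\]
Since $b_{-1}=b_0$, we obtain
\[
b_k\le b_0+\frac{k(k+1)}2\Big(\tfrac32Q-2\alpha\big(f(x_0)-f(u)\big)\Big).
\]
The mean of $k(k+1)/2$ over $0\le k\le N$ is $N(N+2)/6$, so Jensen's inequality proves the first claim. The second follows from $u=x_*$ and $\frac34N(N+1)\le N^2$.\qed

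\subsection{Proof of Lemma~\ref{lem:recursion}}

Let $x$ be the starting point, and let $x',y,y',z$ be the outputs of the four parts. Put $g=\nabla f(y)$ and $E=e^{18\sigma}$. The third part has $\alpha\le1/4$ and $3\alpha N\le18\sigma$. By \eqref{eq:good} and Lemma~\ref{lem:stage}, for all $u$,
\begin{align*}
\|x'-u\|^2+2rT\big(f(x')-f(u)\big)&\le\|x-u\|^2,\\
\|y-u\|^2+2T\big(f(y)-f(u)\big)&\le\|x'-u\|^2,\\
\|y'-u\|^2+2\sigma T\big(f(y)-f(u)\big)&\le\|y-u\|^2+ET^2\|g\|^2,\\
\|z-u\|^2+2rT\big(f(z)-f(u)\big)&\le\|y'-u\|^2.
\end{align*}
By \eqref{eq:gd}, $f(x')-f(y)\ge\frac T2\|g\|^2$. The last two lines with $u=y$ give $f(z)-f(y)\le\frac{ET}{2r}\|g\|^2$. Let $T'=(2r+1+\sigma)T$. Adding all four lines and using $r\ge1+\sigma$, we get
\begin{align*}
&\|z-u\|^2+2T'\big(f(z)-f(u)\big)-\|x-u\|^2\\
&\qquad\le ET^2\|g\|^2-2rT\big(f(x')-f(y)\big)+2(r+1+\sigma)T\big(f(z)-f(y)\big)\\
&\qquad\le(3E-r)T^2\|g\|^2\le0.
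\end{align*}
The first two lines with $u=x_*$ give $\|y-x_*\|^2\le\|x-x_*\|^2-rT^2\|g\|^2$. By Lemma~\ref{lem:stage}, the iterates of the third part therefore stay within distance $\|x-x_*\|$ of $x_*$. So do the iterates of the other parts, since those parts are good.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale so that $L=1$, and put $\sigma=\lfloor(\Psi_J(z)-1)/24\rfloor$. Then
\[
e^{24\sigma}\le\min\{J,\log z\},\qquad \Psi_J(z)\le25(1+\sigma).
\]
It suffices to find a $T$-good $J$-schedule with $T\ge z$ and cost at most $10z/(1+\sigma)$. If $\sigma=0$, take $\lceil2z\rceil$ basic stages.

Otherwise, start from $48\sigma$ basic stages, so that $T_0=24\sigma$ and $K_0=2T_0$. Apply Lemma~\ref{lem:recursion} $2r$ times. The resulting parameters satisfy
\[
\frac{K_{j+1}}{T_{j+1}}=\frac{2rK_j/T_j+3}{2r+1+\sigma}.
\]
By Bernoulli's inequality,
\[
\frac{K_{2r}}{T_{2r}}\le\frac3{1+\sigma}+2\Big(1+\frac{1+\sigma}{2r}\Big)^{-2r}\le\frac5{1+\sigma}.
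\]
Since $r\le4e^{18\sigma}$, the schedule uses $2r+1\le e^{24\sigma}\le J$ stepsizes, and
\[
\log T_{2r}\le\log(24\sigma)+2r\log(3r)\le170\sigma e^{18\sigma}\le e^{24\sigma}\le\log z.
\]
Repeating it $\lceil z/T_{2r}\rceil$ times gives $T\in[z,2z]$ at the required cost.\qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\mu>0$. The schedule of Theorem~\ref{thm:upper} with $z=\varkappa$ at least halves the squared distance to $x_*$ and gives $f(\widehat x_\tau)-f(x_*)\le\mu R_0^2/2$. So $\lceil\log_2(\mu R_0^2/\varepsilon)\rceil$ repetitions suffice. Conversely, Theorem~\ref{thm:lower} and strong convexity show that accuracy $\varepsilon$ requires
\begin{equation}\label{eq:need}
K\ge\frac{\varkappa}{2C\Psi_J(\varkappa)}\Big(\log\frac{\mu R_0^2}{2\varepsilon}-2C\Big).
\end{equation}

For $\mu=0$, the upper bound is Theorem~\ref{thm:upper} with $z=Z$. For the lower bound, note that the class contains all $L$-smooth strongly convex functions with condition number $\varkappa=Z/(2e^{4C})$. For these, \eqref{eq:need} gives $K\ge\varkappa/\Psi_J(\varkappa)\ge Z/(2e^{4C}\Psi_J(Z))$.\qed

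\end{document}
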